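# A sharp lower bound for selecting the clusters of a clustered Archimax copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for clustered Archimax copulas requires a partition of the $d$ variables into clusters of size at least two, and pairwise tools have been suggested for selecting it. This paper determines what can be achieved from exact knowledge of all margins of order $r$, assuming that the generators are regularly varying. A partition is scored by the uniform distance from the true copula to the nested copulas with Archimax clusters on that partition. Up to constant factors, the best worst-case score is $\exp\{-\Theta(r^2/d)\}$ for $2\le r<\lfloor d/2\rfloor$, and it vanishes for larger $r$. The lower bound comes from two clustered Archimax copulas with the same margins of order $r$, one fitted only by a single cluster and the other only by $\lfloor d/2\rfloor$ clusters. It is also shown that the radial representation can have exponentially many coarsest partitions. A canonical partition nevertheless exists, and for models with at most $K$ clusters it is determined by the margins of order $K$, but not $K-1$. Pairs suffice for selection when the reciprocal distortions have finite mean and each variable is asymptotically dependent with another.

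## 1. Introduction

Clustered Archimax copulas were introduced by Chatelain, Perreault, Fougères and Nešlehová (2025), henceforth CPFN, to describe groups of variables with different extremal behavior. They are the survival copulas of vectors of the form
$$
(R_1\boldsymbol S_1,\ldots,R_K\boldsymbol S_K),
$$
in which each cluster $R_k\boldsymbol S_k$ is Archimax and the clusters interact through the distortions $R_1,\ldots,R_K$.

The inference methods of CPFN take the partition into clusters as given. When it is unknown, these authors suggest generating candidates with the pairwise techniques of Bernard et al. (2013) or Saunders, Stephenson and Karoly (2021), and retaining the coarsest one that fits. They also test a necessary condition for a partition to be correct, again from pairs. We ask how far such an approach can be taken, even if pairs are replaced by margins of order $r$ and sampling error is removed.

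Earlier work gives grounds for optimism. The tree of a nested Archimedean copula is determined by its bivariate margins (Okhrin, Okhrin and Schmid, 2013). It can be estimated from triples (Segers and Uyttendaele, 2014) and recovered from the matrix of Kendall's tau (Górecki, Hofert and Holeňa, 2017). Moreover, the familiar examples of dependence hidden from the margins have little effect on the distribution function: a copula with independent $(d-1)$-variate margins is within $2^{-d}$ of independence (Kokol Bukovšek, Stopar and Trutschnig, 2026).

In this paper, we show that no fixed order suffices for clustered Archimax copulas, even for an approximate fit. Guaranteeing a partition that fits within a small $\varepsilon$ requires margins of order
$$
r\asymp\min\bigl\{d,\sqrt{d\log(1/\varepsilon)}\bigr\},
$$
and this order is enough. We also settle the question of exact identification, and we give a moment condition, with a sharp exponent, under which pairs suffice when no variable is asymptotically independent of all the others. Throughout, generators are regularly varying and clusters have at least two members.

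The scale $\sqrt d$ originates in approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996), and our upper bound for $r<\lfloor d/2\rfloor$ follows directly from the sharp form of that theory in Buhrman et al. (1999). The lower bound does not. Two distant copulas with the same margins may share a partition, because the stable tail dependence functions are left unspecified. What is needed is a pair of copulas *within the model* for which every partition fails on at least one.

Section 2 recalls the model, Section 3 treats exact identification, and Section 4 contains the main results. Consequences for inference are drawn in Section 5, followed by a discussion in Section 6. Proofs are given in Appendices A–C. References to numbered items of CPFN follow the arXiv version.

## 2. Preliminaries

Write $[d]=\{1,\ldots,d\}$, and let $\|\cdot\|$ be the uniform norm. The independence and comonotonicity copulas are denoted by $\Pi$ and $M$. For a copula $C$, let $C_A$ be its margin on $A\subseteq[d]$ and $C_{ij}$ its bivariate margins. We write $C\equiv_r C'$ if $C_A=C'_A$ whenever $|A|\le r$.

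As in CPFN, all blocks of a partition have at least two elements. The partition $\{[d]\}$ is called trivial. A transversal is a set containing exactly one index from each block.

An Archimedean generator is a continuous, non-increasing map $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing up to its first zero $x_\psi\le\infty$. Its inverse is denoted by $\phi$. The following standing assumption is implied by Assumption 4.1 of CPFN.

**Assumption 2.1.** For every generator $\psi$ considered, $1-\psi$ is regularly varying at $0$ with a positive index.

A stable tail dependence function (stdf) has the form $\ell(\boldsymbol x)=\mathrm E\max_i x_iW_i$, where the $W_i$ are nonnegative with unit mean. A copula is Archimax if it equals
$$
\psi\bigl[\ell\{\phi(u_1),\ldots,\phi(u_d)\}\bigr]
$$
for some generator $\psi$ and stdf $\ell$; see Charpentier et al. (2014). Its margins are Archimax with the same generator.

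Let $\mathcal G=\{G_1,\ldots,G_K\}$ be a partition, with $d_k=|G_k|$. In the model of CPFN, $\boldsymbol R=(R_1,\ldots,R_K)$ is any vector of positive random variables. The vectors $\boldsymbol R,\boldsymbol S_1,\ldots,\boldsymbol S_K$ are independent, and $\boldsymbol S_k$ has survival function $(1-\ell_k)_+^{d_k-1}$ for an arbitrary stdf $\ell_k$. Conditioning on $\boldsymbol R$ shows that the resulting *clustered Archimax copula* is
$$
C(\boldsymbol u)=\mathrm E\prod_{k=1}^K\Bigl[1-\frac{\ell_k\{\phi_k(\boldsymbol u_{G_k})\}}{R_k}\Bigr]_+^{d_k-1},
\qquad
\psi_k(y)=\mathrm E\Bigl(1-\frac y{R_k}\Bigr)_+^{d_k-1},
\tag{2.1}
$$
where $\phi_k$ acts componentwise. Let $\mathcal C_d$ be the class of these copulas, as $\mathcal G$ ranges over all partitions of $[d]$.

If $\Gamma$ is Gamma distributed with shape $m$ and rate $c$, direct integration gives
$$
\mathrm E(1-y/\Gamma)_+^{m-1}=e^{-cy}. \tag{2.2}
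$$
Mixing over $c$ shows that every Archimax copula with a completely monotone generator belongs to $\mathcal C_d$, with $K=1$.

## 3. Identifiability of the partition

Call $A\subseteq[d]$ a *module* of $C$ if $C(\boldsymbol u)$ depends on $\boldsymbol u_A$ only through $C_A(\boldsymbol u_A)$. Equivalently, $C(\boldsymbol u)$ is unchanged when $A$ is *collapsed* onto any $i\in A$, meaning that $u_i$ is replaced by $C_A(\boldsymbol u_A)$ and the other coordinates in $A$ by $1$. In particular, if $A$ meets a set $T$, then $A\cap T$ is a module of $C_T$. Also,
$$
C_{il}=C_{jl}\qquad(i,j\in A,\ l\notin A). \tag{3.1}
$$

**Definition 3.1.** A partition is *admissible* for $C$ if $C$ has a representation (2.1) with that partition. It is *compatible* with $C$ if each block is a module of $C$ with an Archimax margin.

By (2.1), admissible partitions are compatible. Compatibility means that $C$ has the nested form
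$$
C(\boldsymbol u)=C_T\{C_{G_1}(\boldsymbol u_{G_1}),\ldots,C_{G_K}(\boldsymbol u_{G_K})\} \tag{3.2}
$$
with Archimax clusters, where $T$ is any transversal.

The obvious target for estimation is the coarsest admissible partition. The next example shows that it is not well defined.

**Proposition 3.1.** *Let $1\le s<m$ be integers, $d=4m$ and $B_j=\{4j-3,\ldots,4j\}$. Let $C_{\rm Gu}$ be the bivariate Gumbel copula with parameter $2$, and set*
$$
v_j=C_{\rm Gu}(u_{4j-3},u_{4j-2})\,C_{\rm Gu}(u_{4j-1},u_{4j}),
$$
$$
C(\boldsymbol u)=\prod_{j=1}^m v_j-\frac{1}{15^{s}\,3^{m-s}}\prod_{j=1}^m(v_j^2-v_j). \tag{3.3}
$$
*For $I\subseteq[m]$, let $\mathcal G^I$ be the partition that keeps $B_j$ whole if $j\in I$ and splits it into its two Gumbel pairs otherwise. Then $C\in\mathcal C_d$, and $\mathcal G^I$ is admissible if and only if $|I|\le s$. None of the $\binom ms$ partitions with $|I|=s$ has a strictly coarser admissible partition.*

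In dimension eight, for instance, either group of four variables can be treated as one cluster, but not both at once. This ambiguity disappears for compatible partitions.

**Theorem 3.1.**

*(a) Every $C\in\mathcal C_d$ has a compatible partition $\mathcal G^*(C)$ that is refined by all its compatible partitions.*

*(b) Suppose that $C,C'\in\mathcal C_d$ each have a representation (2.1) with at most $K$ clusters, where $K\ge2$. If $C\equiv_KC'$, then $\mathcal G^*(C)=\mathcal G^*(C')$.*

*(c) For all $K\ge2$ and $d\ge2K$, statement (b) fails if $\equiv_K$ is replaced by $\equiv_{K-1}$.*

We call $\mathcal G^*(C)$ the *canonical partition*. It equals the partition used to build $C$ whenever no union of two clusters has an Archimax margin.

**Remark 3.1.** The merging of overlapping modules is a classical idea; see Gorman (1968) and Möhring and Radermacher (1984). The additional points here are that merged clusters remain Archimax, and that the two partitions may belong to different copulas.

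## 4. Selection from margins of low order

Theorem 3.1(c) leaves open whether low-order margins always yield a partition that fits approximately. Define the misfit of a partition $\mathcal H$ by
$$
\Delta(C,\mathcal H)=\inf\{\|C-D\|: D\text{ is a copula with which }\mathcal H\text{ is compatible}\}.
$$
The generators, the stdfs and the linking copula of $D$ are all free. Our main result is the following construction.

**Theorem 4.1.** *Fix a completely monotone generator $\psi$ and $\rho\in(0,1)$. Let $r\ge2$ and $d\ge12r+2$. Let $\mathcal G=\{\{1,2\},\{3,4\},\ldots\}$, where the last block has three elements if $d$ is odd. There exist a clustered Archimax copula $C$, with partition $\mathcal G$ and generators $x\mapsto\psi(x^\rho)$, and an Archimax copula $C'$ with generator $\psi$, such that*

*(i) $C\equiv_rC'$;*

*(ii) $\Delta(C,\mathcal H)\ge c\exp(-c_0r^2/d)$ for every $\mathcal H\ne\mathcal G$;*

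*(iii) $\Delta(C',\mathcal H)\ge c\exp(-c_0r^2/d)$ for every $\mathcal H\ne\{[d]\}$.*

*Here $c>0$ depends only on $\psi$ and $\rho$, and $c_0$ is an absolute constant.*

For $r\le\sqrt d$, every partition therefore misfits one of the two copulas by an amount that does not decrease with the dimension.

To see that this is optimal, call a map $\hat{\mathcal G}$ from $\mathcal C_d$ to partitions a *rule of order $r$* if $C\equiv_rC'$ implies $\hat{\mathcal G}(C)=\hat{\mathcal G}(C')$. Set
$$
e(d,r)=\inf_{\hat{\mathcal G}}\ \sup_{C\in\mathcal C_d}\Delta\{C,\hat{\mathcal G}(C)\},
$$
where the infimum is over rules of order $r$.

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ such that, whenever $2\le r<\lfloor d/2\rfloor$,*
$$
\exp\{-c_1(1+r^2/d)\}\le e(d,r)\le3\exp(-c_2r^2/d). \tag{4.1}
$$
*If $d\ge4$ and $r\ge\lfloor d/2\rfloor$, then $e(d,r)=0$.*

Solving for $r$ gives the order announced in the introduction.

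**Corollary 4.1.** *There is an absolute $\varepsilon_0>0$ such that, for $d\ge4$ and $0<\varepsilon\le\varepsilon_0$, the smallest $r\ge2$ with $e(d,r)\le\varepsilon$ is within absolute constant factors of $\min\{d,\sqrt{d\log(1/\varepsilon)}\}$.*

**Remark 4.1.** Theorem 4.1 and both inequalities in (4.1) remain true if $\Delta$ is defined with admissible partitions. This change can only increase $\Delta$, and the rule used for the upper bound returns a partition that is admissible for the approximating copula. The identity $e(d,r)=0$ is claimed only for compatible partitions.

**Remark 4.2.** If singleton clusters were allowed, the partition into singletons would fit every copula. The proof of Theorem 4.1 would still show that a partition whose misfit for $C$ is below the stated bound has at least $\lfloor d/2\rfloor$ blocks, whereas one block suffices for $C'$.

## 5. Insights into inference

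Theorem 4.1 applies to any procedure whose large-sample answer is determined by the margins of order $r$. It also applies, at every sample size, to designs that record at most $r$ coordinates of each observation, since the data then have the same law under $C$ and $C'$.

**Example 5.1 (Clayton generator).** Let $\psi$ be Clayton with parameter $\theta>0$. Every margin of $C$ of order at most $r$ is then Archimax with this same generator. The hypothesis of equal pairwise parameters tested in Section 6.1.1 of CPFN thus holds exactly for every partition. Choosing the coarsest such partition gives a single cluster, although for $r\le\sqrt d$ the copula $C$ stays a fixed distance from all Archimax copulas.

**Example 5.2 (Exponential generator).** Let $\psi(x)=e^{-x}$. For $r\le\sqrt d$, all margins of $C$ of order $r$ are those of one extreme-value copula, yet $C$ stays a fixed distance from every extreme-value copula.

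The reciprocal distortions of $C$ are heavy-tailed, as in the class $\mathcal D_1$ of CPFN. In their class $\mathcal D_2$, which contains the Clayton generators of their rainfall study, the conclusion is different. Let $\lambda_{ij}$ be the upper tail dependence coefficient of $C_{ij}$.

**Proposition 5.1.** *Let $C$ be given by (2.1), with $\mathrm E(1/R_k)<\infty$ for all $k$. Suppose that for every $i$ there is a $j\ne i$ with $\lambda_{ij}>0$. Then the connected components of the graph $\{(i,j):\lambda_{ij}>0\}$ form a compatible partition.*

**Remark 5.1.** The moment condition cannot be weakened to $\mathrm E(R_k^{-a})<\infty$ for any $a\in(0,1)$, whatever rule of fixed order is used. Indeed, take $\psi(x)=e^{-x}$ and $\rho\in(a,1)$ in Theorem 4.1. In both copulas, $\lambda_{ij}=2-2^\rho>0$ within each block of $\mathcal G$. The distortion of $C'$ is Gamma with shape $d$. For $C$, the construction in Appendix B makes $1/R_k$ a positive $\rho$-stable variable divided by an independent Gamma variable with shape $d_k\ge2$. All these reciprocal distortions have finite moments of order $a$.

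## 6. Discussion

Unlike the tree of a nested Archimedean copula, the partition of a clustered Archimax copula cannot in general be selected from margins of bounded order. When each variable is asymptotically dependent with another, the dividing line is the same as in the extremal theory of CPFN. Pairs suffice if the reciprocal distortions have finite mean, while any tail index below one permits examples that need order $\sqrt d$.

These are worst-case statements, and the constants have not been optimized. They do not constrain procedures that use all coordinates jointly, nor models whose radial copula is restricted to a parametric family. We do not know whether $d$ can be replaced by the number of clusters in the upper bound of (4.1), as Theorem 3.1 might suggest.

## Appendix A: Proofs of Section 3

### A.1. Auxiliary results

Call two generators *equivalent* if $\psi(x)=\tilde\psi(cx^p)$ for some $c,p>0$. Call a copula *$\psi$-homogeneous* if it equals $\psi[h\{\phi(\boldsymbol u)\}]$, where $h$ is homogeneous of degree one and $h(\boldsymbol x)\ge\max_i x_i$.

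This property is unchanged when $\psi$ is replaced by an equivalent generator, and $M$ has it for every $\psi$. A copula obtained by substituting $\psi$-homogeneous copulas into a $\psi$-homogeneous copula also has it, as one sees by composing the functions $h$. This remains true when $x_\psi<\infty$, because both expressions vanish as soon as an inner function reaches $x_\psi$.

Part (i) of the next lemma is a version of identifiability results in Chatelain, Fougères and Nešlehová (2020) and Dietrich and Trutschnig (2026).

**Lemma A.1.** *(i) If a bivariate copula other than $M$ is both $\psi$- and $\tilde\psi$-homogeneous, then $\psi$ and $\tilde\psi$ are equivalent.*

*(ii) Every $\psi$-homogeneous copula $D$ is Archimax.*

*Proof.* (i) The diagonal of the copula is $\psi\{\eta\phi(u)\}=\tilde\psi\{\tilde\eta\tilde\phi(u)\}$, where $\eta,\tilde\eta>1$ because the copula is not $M$. Hence $g=\tilde\phi\circ\psi$ satisfies $g(x)=\tilde\eta\,g(x/\eta)$ on $(0,x_\psi)$. By Assumption 2.1, $g$ is regularly varying at $0$ with some index $p>0$. For $x,x_0\in(0,x_\psi)$,
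$$
\frac{g(x)}{g(x_0)}=\frac{g(\eta^{-n}x)}{g(\eta^{-n}x_0)}\longrightarrow\Bigl(\frac x{x_0}\Bigr)^p .
$$
Thus $\psi(x)=\tilde\psi(cx^p)$ for $x<x_\psi$, and for all $x$ by continuity and monotonicity.

(ii) Passing to an equivalent generator, assume that $1-\psi$ has index one. Near the origin, $h(\boldsymbol x)=\phi[D\{\psi(\boldsymbol x)\}]$, so $h$ is continuous. As $t\downarrow0$, we have $\phi(1-tx)/\phi(1-t)\to x$, and therefore
$$
\frac{1-D(\boldsymbol 1-t\boldsymbol x)}t=\frac{1-\psi[\phi(1-t)\{h(\boldsymbol x)+o(1)\}]}{1-\psi\{\phi(1-t)\}}\longrightarrow h(\boldsymbol x).
$$
It follows that $D^n(\boldsymbol u^{1/n})\to\exp\{-h(-\log\boldsymbol u)\}$. The limit is an extreme-value copula, so $h$ is a stdf. ∎

**Lemma A.2.** *Let $\mathcal G$ and $\mathcal G'$ be compatible with $C$ and $C'$, respectively. Suppose that $C\equiv_KC'$, where $K\ge\max(2,|\mathcal G|)$. Then the finest common coarsening $\mathcal G\vee\mathcal G'$ is compatible with $C$.*

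*Proof.* Suppose that $B\in\mathcal G'$ meets at least two blocks of $\mathcal G$, and let $\bar B$ be the union of the blocks it meets. We show that $\bar B$ is a module of $C$ with an Archimax margin. Merging these blocks then gives a compatible partition with fewer blocks, and repeating the argument proves the lemma.

Choose a transversal $T$ of $\mathcal G$ whose elements lie in $B$ whenever possible. Since $|T|\le K$, we have $C_T=C'_T$. Hence $B\cap T$ is a module of $C_T$. By (3.2), $C(\boldsymbol u)$ depends on $\boldsymbol u_{\bar B}$ only through
$$
C_{B\cap T}\{C_G(\boldsymbol u_G):G\in\mathcal G,\ G\subseteq\bar B\}=C_{\bar B}(\boldsymbol u_{\bar B}). \tag{A.1}
$$
So $\bar B$ is a module.

Let $\psi$ be a generator of $C'_B$. Then $C_{B\cap T}=C'_{B\cap T}$ is $\psi$-homogeneous. By (A.1) and Lemma A.1(ii), it remains to show that each $C_G$ in (A.1) is $\psi$-homogeneous.

If $G\subseteq B$, then $C_{ij}=C'_{ij}$ is $\psi$-homogeneous for all distinct $i,j\in G$. Otherwise, take $i\in G\setminus B$, $j\in G\cap B$ and $l\in B\setminus G$. Applying (3.1) to $B$ and then to $G$ gives
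$$
C_{ij}=C'_{ij}=C'_{il}=C_{il}=C_{jl}=C'_{jl},
$$
which is $\psi$-homogeneous.

In both cases, the pairs with $\psi$-homogeneous margins form a connected graph on $G$. If all these margins equal $M$, then $C_G=M$. If one does not, Lemma A.1(i) shows that the generator of $C_G$ is equivalent to $\psi$. Either way, $C_G$ is $\psi$-homogeneous. ∎

**Lemma A.3.** *Suppose that a copula $C$ has a bivariate margin equal to $\Pi$, and that for some $T$ with $|T|=m\ge2$ and some $|\vartheta|\le1/2$,*
$$
C_T(\boldsymbol u)=\Bigl\{1+\vartheta\prod_{i\in T}(1-u_i)\Bigr\}\prod_{i\in T}u_i .
$$
*If a copula $D$ is Archimax, or has a module $H$ with $2\le|H\cap T|<m$, then*
$$
\|C-D\|\ge\frac{|\vartheta|}{(m+4)\,8^{m+1}} .
$$

*Proof.* Put $\delta=\|C-D\|$. Let $f(t)=t^m\{1+\vartheta(1-t)^m\}$ and $g(t)=t^2$ be the diagonals of the two margins. They are $m$- and $2$-Lipschitz. If $D$ is Archimax, its corresponding diagonals both have the form $\psi\{\eta\phi(t)\}$ with $\eta\ge1$, so they commute. Consequently,
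$$
(m+4)\delta\ge|f\{g(1/2)\}-g\{f(1/2)\}|
=|\vartheta|8^{-m}\bigl|(3/2)^m-2-\vartheta2^{-m}\bigr|\ge|\vartheta|8^{-m-1}.
$$

In the second case, let $\boldsymbol u$ equal $1/2$ on $T$ and $1$ elsewhere. Collapse $H$ onto an element of $H\cap T$, obtaining $\boldsymbol u'$ when the value $D_H(\boldsymbol u_H)$ is used and $\boldsymbol u''$ when $C_H(\boldsymbol u_H)$ is used. Then $D(\boldsymbol u)=D(\boldsymbol u')$ and $|C(\boldsymbol u')-C(\boldsymbol u'')|\le\delta$. All proper margins of $C_T$ equal $\Pi$, so $C(\boldsymbol u'')=2^{-m}$. Since $C(\boldsymbol u)=2^{-m}+\vartheta4^{-m}$, we get $3\delta\ge|\vartheta|4^{-m}$, which implies the claim. ∎

### A.2. Proof of Theorem 3.1

(a) By Lemma A.2 with $C'=C$, the finite, non-empty set of compatible partitions is closed under $\vee$.

(b) Both canonical partitions have at most $K$ blocks. By Lemma A.2, $\mathcal G^*(C)\vee\mathcal G^*(C')$ is compatible with both copulas, so it equals each of the two partitions.

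(c) For any partition $\mathcal G$ with $K$ blocks, put $v_k=\prod_{i\in G_k}u_i$ and
$$
F_{\mathcal G}(\boldsymbol u)=\Bigl\{1+2^{-d}\prod_{k=1}^K(1-v_k)\Bigr\}\prod_{k=1}^Kv_k. \tag{A.2}
$$
The function $2^{d_k}e^{-t}$ is the density of the Gamma law with shape $d_k$ and rate $2$ relative to that with rate $1$. Hence
$$
1+2^{-d}\prod_{k=1}^K(1-2^{d_k}e^{-t_k})
$$
is a probability density relative to the product of the rate-one laws, and it preserves their margins. Give $\boldsymbol R$ this law and let each $\ell_k$ be the sum of its arguments. By (2.2), formula (2.1) becomes (A.2), so $F_{\mathcal G}\in\mathcal C_d$.

A set of fewer than $K$ indices misses a block, whence $F_{\mathcal G}\equiv_{K-1}\Pi$. The canonical partition of $\Pi$ is trivial. That of $F_{\mathcal G}$ is not, by Lemma A.3 applied to a transversal. ∎

### A.3. Proof of Proposition 3.1

Write $\beta=15^{-s}3^{s-m}$, so that $\beta\,15^{|I|}3^{m-|I|}=5^{|I|-s}$.

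*Admissibility for $|I|\le s$.* For $c\in\{1,2\}$, we define a law $P_{j,c}$ for the distortions attached to $B_j$, under which the corresponding factor in (2.1) has mean $v_j^c$.

For $j\in I$, use the generator $e^{-y}$ and the stdf $(x_1^2+x_2^2)^{1/2}+(x_3^2+x_4^2)^{1/2}$. Let $P_{j,c}$ be Gamma with shape $4$ and rate $c$. Then $f_j=dP_{j,2}/dP_{j,1}$ takes values in $(0,16]$.

For $j\notin I$, put $g_c(y)=e^{-c\sqrt y}$. In each of the two pairs, use the generator $g_1$ and the stdf $x_1+x_2$. A variable $R$ with density $t\,g_c''(t)$ satisfies $\mathrm E(1-y/R)_+=g_c(y)$. Let $P_{j,c}$ be the law of two independent copies. Since
$$
\frac{g_2''(t)}{g_1''(t)}=2\,\frac{1+2\sqrt t}{1+\sqrt t}\,e^{-\sqrt t}\le2, \tag{A.3}
$$
the density $f_j=dP_{j,2}/dP_{j,1}$ takes values in $(0,4]$.

Thus $1-\beta\prod_j(f_j-1)\ge1-5^{|I|-s}\ge0$. This function is a density relative to $\bigotimes_jP_{j,1}$, and it preserves each $P_{j,1}$ because $m\ge2$. With this law for $\boldsymbol R$, formula (2.1) gives (3.3).

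*Inadmissibility for $|I|>s$.* Suppose that $\mathcal G^I$ is admissible. For $j\in I$, the block $B_j$ contains an independent pair. By Lemma A.1(i), its generator is $\exp(-cy^a)$, and the stdf of that pair is then $(x_1^a+x_3^a)^{1/a}$. The generator is convex by (2.1), and every stdf is convex, so $a=1$.

Now replace the stdf of each such block by the sum of its arguments, keeping $\boldsymbol R$ fixed. The result is a copula, given by (3.3) with $v_j$ redefined as $\prod_{i\in B_j}u_i$ for $j\in I$. On the open cube, its density relative to that of $\prod_jv_j$ is $1-\beta\prod_j(\tilde f_j-1)$, where $\tilde f_j$ is the ratio of the densities of the distribution functions $v_j^2$ and $v_j$.

As $\boldsymbol u\to\boldsymbol 1$, this ratio tends to $16$ for $j\in I$. For $j\notin I$, it is a product of two ratios (A.3) with $t\to0$, and it tends to $4$. The relative density therefore tends to $1-5^{|I|-s}<0$, a contradiction.

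*Maximality.* The partition $\{B_1,\ldots,B_m\}$ is compatible by (3.3). Lemma A.3, applied to one of its transversals with $|\vartheta|=\beta$, shows that no strictly coarser partition is compatible. It is therefore canonical. An admissible coarsening of $\mathcal G^I$ must refine it, and so equals $\mathcal G^{I'}$ for some $I'\supseteq I$. When $|I|=s$, this forces $I'=I$. ∎

## Appendix B: Proofs of Section 4

We first build two laws for a random set of clusters that cannot be told apart from $r$ clusters at a time. We then use these sets as the supports of common shocks. Letting the choice of law depend on the size of the shock preserves the clusters but destroys the Archimax form. Letting it depend on which of two variables is hit harder does the opposite.

### B.1. Auxiliary results

The weights below are a variant of the dual polynomial of Špalek (2008), and taking their products is a standard amplification device.

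**Lemma B.1.** *There is an absolute constant $\kappa>1$ with the following property. Let $r\ge2$, $n\ge3r$, $L=\lceil r^2/n\rceil$ and $\epsilon=\kappa^{-L}$. There exist exchangeable laws $\pi_+,\pi_-$ for a random set $S\subseteq[n]$, and a positive random variable $Y$, such that*

*(a) $S\cap I$ has the same law under $\pi_+$ and $\pi_-$ whenever $|I|\le r$;*

*(b) the common mean of $|S|$ lies in $(0,1]$;*

*(c) $\sum_S\{\pi_+(S)-\pi_-(S)\}e^{-t|S|}=\epsilon\Pr(Y\le t)$ for all $t\ge0$;*

*(d) $1\le\mathrm EY\le3L$ and $\mathrm E(Y^{-2})\le9/2$.*

*Proof.* Let $m=\lfloor\sqrt{n/L}\rfloor$. Since $n\ge6$, we have $L\le\lceil n/9\rceil\le n/4$. Hence
$$
m\ge2,\qquad Lm^2\le n,\qquad L(m+2)>\sqrt{nL}\ge r. \tag{B.1}
$$
Let $N=\{2,3\}\cup\{j^2:1\le j\le m\}$, which has $m+2$ elements. Define weights $\omega(s)$ by the partial fraction expansion
$$
\frac1z\prod_{s\in N}\frac s{s+z}=\sum_{s\in N\cup\{0\}}\frac{\omega(s)}{s+z}.
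$$
The left side is $O(z^{-m-3})$ as $z\to\infty$. It is also the Laplace transform of the function $t\mapsto\Pr(Y_1\le t)$, where $Y_1=\sum_{s\in N}E_s/s$ and the $E_s$ are independent standard exponential variables. Therefore
$$
\sum_s\omega(s)s^j=0\quad(0\le j\le m+1),\qquad\sum_s\omega(s)e^{-ts}=\Pr(Y_1\le t). \tag{B.2}
$$

We have $\omega(0)=1$ and $|\omega(s)|=\prod_{s'\in N\setminus\{s\}}s'/|s'-s|$ for $s\in N$. Moreover,
$$
\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2 .
$$
Thus $|\omega(j^2)|\le12/|(j^2-2)(j^2-3)|$. Both $|\omega(2)|$ and $|\omega(3)|$ are at most $3\prod_{i\ge2}i^2/(i^2-3)<\infty$. It follows that $\sum_s(1+s)|\omega(s)|\le\kappa$ for an absolute constant $\kappa$.

Take $L$ disjoint groups of $m^2$ elements in $[n]$. Within each group, spread the signed mass $\omega(s)$ uniformly over the subsets of size $s$. Form the product of these $L$ measures, viewed as a signed measure on subsets of $[n]$ by taking unions.

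This measure gives mass zero to $\{S:S\supseteq I\}$ whenever $|I|\le r$. The claim is clear if $I$ has an element outside the groups. Otherwise, by (B.1), some group contains $j\le m+1$ elements of $I$. Its factor is $\sum_s\omega(s)\binom sj/\binom{m^2}j$, which vanishes by (B.2).

Average the measure over all permutations of $[n]$, and call the result $\sigma$. The vanishing property persists, and in particular $\sigma$ has total mass zero. Since $1+\sum_l s_l\le\prod_l(1+s_l)$, we also have $\sum_S(1+|S|)|\sigma(S)|\le\kappa^L$.

Let $\pi_+$ and $\pi_-$ be $\epsilon$ times the positive and negative parts of $\sigma$, each completed to a probability law by mass at $\emptyset$. Then $\pi_+-\pi_-=\epsilon\sigma$, and (a) follows by inclusion–exclusion. By (B.2), property (c) holds with $Y$ the maximum of $L$ independent copies of $Y_1$. The two means of $|S|$ agree by (a), are at most $1$ by construction, and are positive because $\pi_+\ne\pi_-$.

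Finally, $1\le\mathrm EY_1\le\pi^2/6+5/6<3$ and $Y_1\ge(E_1+E_2+E_3)/3$. Since $\mathrm E(E_1+E_2+E_3)^{-2}=1/2$, this gives (d). ∎

### B.2. Proof of Theorem 4.1

Let $K=\lfloor d/2\rfloor$ and $n=\lfloor(K-1)/2\rfloor$. Then $n\ge3r$ and $d\le4n+5\le5n$. Apply Lemma B.1 and put $\tau=\mathrm EY$. Since $L\le1+5r^2/d$ and $L^3\le8^L$,
$$
\frac{\epsilon}{\tau^3}\ge\frac{(8\kappa)^{-L}}{27}\ge\frac{\exp(-c_0r^2/d)}{216\kappa},\qquad c_0=5\log(8\kappa). \tag{B.3}
$$
Put $\gamma=|\psi'(3)|>0$. By convexity,
$$
|\psi(a)-\psi(b)|\ge\gamma|a-b|\qquad(a,b\in[0,3]). \tag{B.4}
$$

**Step 1: Construction.** We use the stable mixtures behind asymmetric logistic models (Tawn, 1990; Fougères, Nolan and Rootzén, 2009), and subordination as in Hering et al. (2010).

Let $A=\{2,\ldots,n+1\}$ and $B=\{n+2,\ldots,2n+1\}$, each identified with $[n]$. Define two laws $P_\pm$, with expectations $\mathrm E_\pm$, for a random set $J\subseteq[K]$. Under $P_\pm$, the sets $J\cap A$ and $J\cap B$ are independent with laws $\pi_\pm$ and $\pi_\mp$, and $J$ contains every index outside $A\cup B$.

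By Lemma B.1, $J\cap I$ has the same law under $P_+$ and $P_-$ when $|I|\le r$. The probability $q_k=P_\pm(k\in J)$ equals a constant $q\in(0,1/n]$ on $A\cup B$, and equals $1$ elsewhere.

For $\boldsymbol u\in(0,1]^d$, write
$$
x_i=\phi(u_i),\qquad y_k=\sum_{i\in G_k}x_i^{1/\rho},\qquad y(J)=\sum_{k\in J}q_k^{-1/\rho}y_k,\qquad y_{K+1}=y_1 .
$$
Let $\nu$ be the measure on $(0,\infty)$ with $\nu(t,\infty)=t^{-\rho}/\Gamma(1-\rho)$, so that $z^\rho=\int(1-e^{-tz})\,\nu(dt)$. Define
$$
\begin{aligned}
\Phi(\boldsymbol y)={}&\frac25\sum_{k=1}^K(y_k+y_{k+1})^\rho
+\frac15\int_0^\tau\mathrm E_+\{1-e^{-ty(J)}\}\,\nu(dt)\\
&+\frac15\int_\tau^\infty\mathrm E_-\{1-e^{-ty(J)}\}\,\nu(dt),
\end{aligned}
$$
and set $C(\boldsymbol u)=\psi\{\Phi(\boldsymbol y)\}$.

The function $\Phi$ is the Laplace exponent of a $K$-variate subordinator. It equals $y_k^\rho$ on the $k$th axis and is subadditive, so $\Phi(\boldsymbol y)\le\sum_ky_k^\rho$. Stop the subordinator at an independent time with Laplace transform $\psi$. The resulting vector $\boldsymbol V$ has Laplace transform $\psi\circ\Phi$, and its components are positive because $\psi(\infty)=0$.

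Put $R_k=\Gamma_k/V_k$, where the $\Gamma_k$ are Gamma with shape $d_k$ and rate one, independent of each other and of $\boldsymbol V$. Let each $\ell_k$ be the sum of its arguments. By (2.2), formula (2.1) yields $C$, with $\psi_k(y)=\psi(y^\rho)$.

For the second copula, let $Z_i=E_i^{-\rho}/\Gamma(1-\rho)$, with $E_1,\ldots,E_d$ independent standard exponential variables. For nonnegative $a_i$,
$$
\mathrm E\max_ia_iZ_i=\Bigl(\sum_ia_i^{1/\rho}\Bigr)^\rho. \tag{B.5}
$$
Given $\boldsymbol Z$, draw $J$ from $P_+$ if $Z_1>Z_2$ and from $P_-$ otherwise. Define
$$
\ell(\boldsymbol x)=\frac25\sum_{k=1}^K(y_k+y_{k+1})^\rho+\frac15\,\mathrm E\max_{k\in J}\max_{i\in G_k}\frac{x_iZ_i}{q_k}.
$$
By (B.5), this is a positive combination of expected maxima. It equals $1$ at each unit vector, so it is a stdf. Set $C'(\boldsymbol u)=\psi\{\ell(\boldsymbol x)\}$, which is a copula in $\mathcal C_d$ because $\psi$ is completely monotone.

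**Step 2: The margins of order $r$ agree.** Suppose that $\boldsymbol x$ has at most $r$ non-zero entries, and let $I=\{k:y_k>0\}$. Then $y(J)$ has the same law under $P_+$ and $P_-$, so the two integrals in $\Phi$ add up to $\mathrm E_+\{y(J)^\rho\}$. In the definition of $\ell$, the set $J\cap I$ is independent of $\boldsymbol Z$, so (B.5) gives the same value for the expected maximum. Hence $\Phi(\boldsymbol y)=\ell(\boldsymbol x)$, proving (i).

**Step 3: Only two partitions can fit.** Arrange the clusters on a cycle, with $k$ adjacent to $k+1$ modulo $K$. A pair of variables is of one of three types, according as its clusters are equal, adjacent, or neither.

Let $\boldsymbol x$ be the indicator vector of a pair, and write $\ell(\boldsymbol x)=2-(2-2^\rho)w$. If the clusters are equal, then $w=1$. If they differ, $\mathrm E_+\{y(J)^\rho\}$ is the mean $(1/\rho)$-norm of a nonnegative vector with mean $(1,1)$, so it lies in $[2^\rho,2]$. This gives $w\in[2/5,3/5]$ for adjacent clusters and $w\in[0,1/5]$ otherwise.

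Let $\mathcal H$ differ from both $\mathcal G$ and $\{[d]\}$. A block of $\mathcal G$ is too small to be split into two blocks, so some $H\in\mathcal H$ meets two clusters, and $H\ne[d]$. We claim that there are $i,j\in H$ and $l\notin H$ such that $(i,l)$ and $(j,l)$ have different types.

If $H$ is not a union of clusters, take $i$ and $l$ in one cluster and $j$ in another. Otherwise, $H=\bigcup_{k\in I}G_k$ with $2\le|I|<K$. Choose $v\notin I$ adjacent to an element of $I$. If $v$ is not adjacent to all of $I$, take $l\in G_v$. If it is, then $I=\{v-1,v+1\}$. In that case take $l\in G_{v+2}$, noting that $v+2$ is adjacent to $v+1$ but not to $v-1$, because $K\ge5$. This proves the claim.

By (B.4), $C_{il}$ and $C_{jl}$ differ by at least $\gamma(2-2^\rho)/5$ at $(\psi(1),\psi(1))$, and the same is true for $C'$. In view of (3.1),
$$
\min\{\Delta(C,\mathcal H),\Delta(C',\mathcal H)\}\ge\gamma(2-2^\rho)/10. \tag{B.6}
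$$

**Step 4: The trivial partition does not fit $C$.** For $\zeta\in(0,3]$, let $\boldsymbol x^A$ equal $q\zeta$ at the indices $2k$, $k\in A$, and zero elsewhere. Define $\boldsymbol x^B$ likewise, and let $\boldsymbol u^A,\boldsymbol u^B,\boldsymbol y^A,\boldsymbol y^B$ be the associated vectors.

For an Archimax copula $D$ with generator $\tilde\psi$, there are constants $\eta_A,\eta_B$ such that
$$
D(\boldsymbol u^A)-D(\boldsymbol u^B)=\tilde\psi\{\eta_A\tilde\phi(v)\}-\tilde\psi\{\eta_B\tilde\phi(v)\},\qquad v=\psi(q\zeta).
$$
This difference cannot take both signs as $\zeta$ varies. We show that the corresponding difference for $C$ does.

The first terms of $\Phi(\boldsymbol y^A)$ and $\Phi(\boldsymbol y^B)$ agree, because $A$ and $B$ are arcs of equal length. Also, $y^A(J)=\zeta^{1/\rho}|J\cap A|$, and similarly for $B$. Put $W=\zeta(\tau/Y)^\rho$. By Lemma B.1(c) and Fubini's theorem,
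$$
\begin{aligned}
\Phi(\boldsymbol y^B)-\Phi(\boldsymbol y^A)
&=\frac\epsilon5\Bigl(\int_0^\tau-\int_\tau^\infty\Bigr)\Pr(Y\le t\zeta^{1/\rho})\,\nu(dt)\\
&=\frac{\epsilon\,\tau^{-\rho}}{5\,\Gamma(1-\rho)}\,\mathrm E\max(W-2,-W).
\end{aligned}
$$
Jensen's inequality and Lemma B.1(d) give $\mathrm EW\ge\zeta$ and $\mathrm EW^2\le\zeta^2(9\tau^2/2)^\rho\le5\tau^2\zeta^2$. We now use
$$
w-2\le\max(w-2,-w)\le-w+w^2/2 .
$$
The last expectation is thus at least $1$ when $\zeta=3$, and at most $-1/(10\tau^2)$ when $\zeta=1/(5\tau^2)$.

Both values of $\Phi$ are at most $nq\zeta\le3$, so (B.4) applies. Hence $C(\boldsymbol u^A)-C(\boldsymbol u^B)$ takes both signs with magnitude at least $\gamma\epsilon/\{50\,\Gamma(1-\rho)\tau^3\}$. It follows that
$$
\Delta(C,\{[d]\})\ge\frac{\gamma}{100\,\Gamma(1-\rho)}\,\frac\epsilon{\tau^3}. \tag{B.7}
$$

**Step 5: The partition $\mathcal G$ does not fit $C'$.** Let $a=1/(2\tau)$ and $\zeta=1$. For $i\in\{1,2\}$, obtain $\boldsymbol x^{(i)}$ from $\boldsymbol x^A$ by setting its $i$th entry to $a^\rho$. A copula for which $\{1,2\}$ is a module takes equal values at the two corresponding points of the cube.

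For $S\subseteq A$, put $M_i(S)=\max(a^\rho Z_i,\max_{k\in S}Z_{2k})$. Then $M_1\ge M_2$ when $Z_1>Z_2$, and $M_1\le M_2$ otherwise. By (B.5),
$$
\mathrm E(M_1-M_2)_+=\mathrm E(M_2-M_1)_+=(2a+|S|)^\rho-(a+|S|)^\rho .
$$
The first terms of $\ell(\boldsymbol x^{(1)})$ and $\ell(\boldsymbol x^{(2)})$ agree. Therefore, by Lemma B.1(c),
$$
\begin{aligned}
\ell(\boldsymbol x^{(1)})-\ell(\boldsymbol x^{(2)})
&=\frac15\sum_S\{\pi_+(S)-\pi_-(S)\}\{(2a+|S|)^\rho-(a+|S|)^\rho\}\\
&=\frac\epsilon5\int_0^\infty(e^{-at}-e^{-2at})\Pr(Y\le t)\,\nu(dt).
\end{aligned}
$$
Markov's inequality gives $\Pr(Y\le t)\ge1/2$ for $t\ge1/a$. With $b_\rho=\int_1^\infty(e^{-t}-e^{-2t})\,\nu(dt)>0$, the difference is thus at least $\epsilon a^\rho b_\rho/10\ge\epsilon b_\rho/(20\tau)$. Since $\ell(\boldsymbol x^{(i)})\le a^\rho+nq\le2$, inequality (B.4) yields
$$
\Delta(C',\mathcal G)\ge\frac{\gamma b_\rho}{40}\,\frac\epsilon\tau. \tag{B.8}
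$$

As $\tau\ge1$, parts (ii) and (iii) follow from (B.3) and (B.6)–(B.8). ∎

### B.3. Proof of Theorem 4.2

Put $K=\lfloor d/2\rfloor$. Every partition has at most $K$ blocks. If $r\ge K$, Theorem 3.1(b) shows that $\mathcal G^*$ is a rule of order $r$, so $e(d,r)=0$. Assume henceforth that $2\le r<K$.

*Lower bound.* If $d\ge12r+2$, apply Theorem 4.1 with $\psi(x)=e^{-x}$ and $\rho=1/2$. A rule of order $r$ returns the same partition for $C$ and $C'$, so either (ii) or (iii) applies to that partition.

Otherwise $6\le d\le13r$. A rule of order $r$ returns one partition $\mathcal H$ for all the copulas $F_{\mathcal G}$ in (A.2) with $K$ blocks, because $F_{\mathcal G}\equiv_r\Pi$. If $\mathcal H$ is trivial, choose any such $\mathcal G$ and a transversal $T$. If not, $\mathcal H$ has a block $H$ with $|H|\le d/2$. In that case, form $T$ from two elements of $H$ and $K-2\ge1$ elements outside it, and choose $\mathcal G$ with transversal $T$. In both cases, Lemma A.3 gives
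$$
\Delta(F_{\mathcal G},\mathcal H)\ge\frac{2^{-d}}{(K+4)\,8^{K+1}}\ge e^{-3d}\ge\exp(-507\,r^2/d).
$$

*Upper bound.* We use the following result of Buhrman et al. (1999); see also de Wolf (2008, Theorem 1 and Section 2.2). There is an absolute constant $b$, which we may take to be at least $2$, with this property: for every $\varepsilon\in[2^{-d},1/3]$, some real multilinear polynomial $p$ of degree at most $b\sqrt{d\log(1/\varepsilon)}$ satisfies
$$
|p(\boldsymbol z)-z_1\cdots z_d|\le\varepsilon\qquad\text{for all }\boldsymbol z\in\{0,1\}^d.
$$

Take $\varepsilon=\exp\{-r^2/(b^2d)\}\ge2^{-d}$. If $\varepsilon>1/3$, the bound $e(d,r)\le3\varepsilon$ is trivial. Otherwise, $p$ has degree at most $r$.

Let $\boldsymbol U\sim C$ and substitute $z_i=\mathbb 1(U_i\le u_i)$. Then $\mathrm Ep(\boldsymbol z)$ depends only on the margins of order $r$, and it lies within $\varepsilon$ of $C(\boldsymbol u)$. Hence $C\equiv_rC'$ implies $\|C-C'\|\le2\varepsilon$.

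Now choose one member of each $\equiv_r$-class of $\mathcal C_d$, and assign one of its admissible partitions to the whole class. This is a rule of order $r$ with misfit at most $2\varepsilon$. ∎

## Appendix C: Proof of Proposition 5.1

Let $\boldsymbol U\sim C$, and take $i\in G_k$ and $j\in G_l$ with $k\ne l$. Conditioning on $\boldsymbol R$ gives
$$
\Pr(U_i>1-t,\ U_j>1-t)=\mathrm E\{a_k(t)a_l(t)\},\qquad
a_k(t)=1-\Bigl\{1-\frac{\phi_k(1-t)}{R_k}\Bigr\}_+^{d_k-1}.
$$
For $t\le1/2$, convexity of $\phi_k$ gives $a_k(t)/t\le2d_k\phi_k(1/2)/R_k$, which is integrable. Also, $0\le a_l(t)\le1$ and $a_l(t)\to0$ almost surely. By dominated convergence, $\lambda_{ij}=0$. Every component of the graph therefore lies within a cluster, and by hypothesis it has at least two elements.

Dominated convergence also gives $\{1-\psi_k(y)\}/y\to(d_k-1)\mathrm E(1/R_k)\in(0,\infty)$ as $y\downarrow0$. Write $\ell_k(\boldsymbol x)=\mathrm E\max_ix_iW_i$. The limit computed in Lemma A.1(ii) then shows that
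$$
\lambda_{ij}=2-\mathrm E\max(W_i,W_j)=\mathrm E\min(W_i,W_j)\qquad(i,j\in G_k).
$$
If $i$ and $j$ lie in different components, it follows that $W_iW_j=0$ almost surely. Thus $\ell_k$ is the sum of its margins on the components contained in $G_k$. By (2.1), each component is a module of $C$, and its margin is Archimax with generator $\psi_k$. ∎
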